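# Nonlinear Cyclic Regulatory Network Reconstruction from Non-Nested Pleiotropic Perturbations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Genetic variation is used to orient the edges of regulatory networks, including edges in feedback loops. The standard guarantee assumes linear regulation, Gaussian errors and, for each gene, a locus acting on that gene alone. It leaves open which perturbations suffice when regulation has unknown form and loci are pleiotropic.

**Results:** We characterize the sufficient perturbation architectures for nonparametric cyclic networks with independent errors. Given enough genotypes per locus, an architecture determines every generic analytic network, with all its regulatory functions, up to cycle reversal if and only if no gene's set of loci is contained in another's. The least number of multi-allelic loci for $p$ genes is therefore $(1+o(1))\log_2p$. When each gene has a locus of its own, the three genotypes of a single SNP suffice for generic smooth networks of any size, connectivity and feedback strength.

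## 1 INTRODUCTION

Expression quantitative trait loci (eQTL) are natural experiments on a regulatory network, and are used to decide which gene regulates which (Rockman, 2008). What can be decided depends on the perturbation architecture, meaning the set of loci that act directly on each gene. Logsdon and Mezey (2010) asked which architectures give the greatest possible resolution for every network. For linear Gaussian models, they showed that one private (non-pleiotropic) locus per gene determines the network up to reversal of directed cycles. They also noted that real regulation is not linear and that private loci are a restrictive requirement.

Most related theory is linear. Cycle reversal appears in the equivalence results of Lacerda *et al.* (2008) and Ghassami *et al.* (2020), and Rothenhäusler *et al.* (2015) identify linear cyclic models from shifts with unknown targets. The closest result on design is that of Hyttinen *et al.* (2012, 2013). For linear cyclic models with hidden confounding and edge-deleting interventions, it is sufficient, and necessary in the worst case, that for each ordered pair of variables some experiment targets the first and not the second. They relate this condition to Sperner families.

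With nonlinear feedback, $d$-separation can fail (Spirtes, 1995; Bongers *et al.*, 2021). Methods based on conditional independence may then need edge-deleting interventions on all but one of the variables in a feedback component at once (Mokhtarian *et al.*, 2023). Identification is known for generic two-variable loops with additive Gaussian noise (Mooij *et al.*, 2011). It is also known for simultaneous equations, with possibly dependent errors, whose continuous instruments enter through a residual index (Matzkin, 2008; Berry and Haile, 2018). Turkoglu *et al.* (2026) give a method for fitting nonlinear cyclic models under soft interventions. Genotypes, however, take finitely many values and may alter a regulatory function in any way.

In this paper we remove linearity, normality and the need for private loci together. We prove that an architecture is sufficient exactly when its sets of loci are not nested. The condition of Hyttinen *et al.* thus also governs discrete perturbations of unknown effect in nonparametric networks. For private loci we prove more: three genotypes per locus are enough, however many regulators each gene has. The true network is assumed generic. Competing networks need not be, and may have any graph.

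The proofs adapt three established ideas. These are the comparison of matrices with equal principal minors (Hartfiel and Loewy, 1984), the counting of algebraically independent derivatives (Kolchin, 1973), and conditioning an exchangeable array to produce independence (Aldous, 1981; Raghavendra and Tan, 2012).

## 2 THE NONLINEAR NETWORK MODEL

There are $p\ge2$ genes, with expression levels $y\in\mathbb R^p$, and $m$ loci. Locus $s$ has a finite set $A_s$ of genotypes, and $x\in\prod_sA_s$ is a genotype vector. In a directed graph $G$, let $F_j$ consist of gene $j$ and its regulators. The *architecture* is the list $S_1,\dots,S_p$, where $S_j$ is the set of loci acting on gene $j$. The model is

$$y_j=f_j(y_{F_j\setminus j},\,x_{S_j},\,e_j),\qquad\text{equivalently}\qquad u_j^x(y)=e_j .\tag{1}$$

Here $f_j$ is increasing in $e_j$, and the *mechanism* $u_j^x$ is its inverse in that argument. The errors are independent of one another and of $x$, and are normalized to be uniform on $(0,1)$. Since $u_j^x$ depends on $x$ only through $a=x_{S_j}$, we also write it as $u_j^a$. We assume:

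* **(M1)** Each $u_j^x$ is a $C^\infty$ function of $y_{F_j}$ with $\partial_ju_j^x>0$. It maps every line parallel to the $y_j$ axis onto $(0,1)$.
* **(M2)** Each $u^x=(u_1^x,\dots,u_p^x)$ is a diffeomorphism from $\mathbb R^p$ onto $(0,1)^p$. The sign of $\det Du^x$ does not depend on $x$.

Thus the steady state is unique. The sign condition holds, for example, if steady states are linearly stable under $\dot y=f-y$. A model is *analytic* if its mechanisms are real-analytic. A *component* is a strongly connected component of $G$, and every gene counts as its own descendant.

**Definition of genericity:** A model is *generic of order $r$* if no nonzero polynomial with rational coefficients in the derivatives
$$\partial^\alpha u_j^a\qquad(\text{all } j \text{ and } a,\quad 1\le|\alpha|\le r,\quad \alpha\text{ supported on }F_j)$$
vanishes on a nonempty open set. By Baire's theorem, it is equivalent that the values of these derivatives be algebraically independent over $\mathbb Q$ at a dense set of points.

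Generic models are abundant for every graph and architecture. Write $u_j^a=\Phi(\rho_j^a)$, with $\Phi$ the normal distribution function. Suppose that $\partial_j\rho_j^a$ is bounded away from zero and $(D\rho^x)^{-1}$ is bounded, as in any linear Gaussian model. Add to each $\rho_j^a$ its own polynomial of degree at most $r$ in $y_{F_j}$, multiplied by $\exp(-|y_{F_j}|^2)$. For small coefficients, (M1) persists, and so does (M2) by Hadamard's inverse function theorem. At a fixed point, the derivatives of orders $0,\dots,r$ depend diffeomorphically on the coefficients. Almost every choice therefore gives algebraic independence at all rational points.

## 3 LIKELIHOOD AND EQUIVALENCE

By a change of variables, the conditional density of expression is

$$L(y\mid x)=|\det Du^x(y)|.\tag{2}$$

**Definition of equivalence:** Two models are equivalent if they have the same $L(y\mid x)$ for all $y$ and $x$.

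A competitor in which every locus acts on every gene can fit each $x$ separately. We therefore compare $u$ with models $u'$ that have the same architecture up to an unknown permutation $\pi$ of the genes, so that $S'_{\pi(j)}=S_j$. Lemma 3 removes this restriction among generic models.

We call $u'$ a *cycle reversal* of $u$ if $u'^{\,x}_{\pi(j)}\in\{u_j^x,\,1-u_j^x\}$ for all $j$ and $x$. The two models then have the same equations, with equation $j$ solved for gene $\pi(j)$. By (M1), $\pi(j)\in F_j$. So the nontrivial cycles of $\pi$ trace disjoint directed cycles of $G$, which $u'$ reverses. If the targets of the loci are known, or if $G$ is acyclic, then $\pi$ is the identity and $u'=u$. Otherwise the ambiguity can be real, since a linear equation, or a small perturbation of one as above, can be solved for any regulator with a nonzero coefficient.

**Definition of sufficiency:** An architecture is *sufficient* if there are finite $k$ and $r$ with the following property. Whenever $u$ is an analytic model with this architecture, on any graph, with at least $k$ genotypes per locus and generic of order $r$, every equivalent analytic competitor is a cycle reversal of $u$.

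Given an equivalent competitor, put $v_j=u'_{\pi(j)}$. After replacing $v_1$ by $1-v_1$ if necessary, Equation (2) and (M2) give

$$\det Dv^x=\det Du^x\qquad\text{for all }x.\tag{3}$$

A *solution* is any family of smooth functions $v_j^x:\mathbb R^p\to(0,1)$, depending on $x$ only through $x_{S_j}$, that satisfies Equation (3). It *matches* the mechanism $u_j^x$ if $v_j^x\in\{u_j^x,1-u_j^x\}$. It matches *at $x$* if this holds for every $j$. Our task is to show that solutions match at every $x$.

## 4 ONE LOCUS PER GENE

We treat private loci using three theorems. Theorem 1 shows that three differential identities force a solution to match. Theorem 2 derives these identities algebraically from three genotypes per gene. Theorem 3 combines them. The first two are used again for pleiotropic architectures in Section 5.

Fix a genotype vector, omit it from the notation, and put $c_j=\partial_jv_j/\partial_ju_j$. The identities are:

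* **(A1)** $c_1c_2\cdots c_p=1$.
* **(A2)** If $j$ lies on no directed cycle, then $\partial_iv_j=0$ for every descendant $i\ne j$ of $j$.
* **(A3)** If $j$ lies on a directed cycle, then $\partial_jc_j=0$.

**Theorem 1:** For any architecture, a solution that satisfies (A1)–(A3) on $\mathbb R^p$ at a genotype vector $x$ matches at $x$.

**Proof:** By (A1), no $c_j$ vanishes. So $v_j$ is monotone in $y_j$, and along every $y_j$ line
$$\int|c_j|\,\partial_ju_j\,dy_j=\int|\partial_jv_j|\,dy_j\le1 .$$
Let $Y=u^{-1}(e)$. We claim that $\mathbb E|c_j(Y)|\le1$ for each $j$.

If $j$ lies on a cycle, then $c_j$ is constant along each such line, so $|c_j|\le1$ by (M1).

Otherwise, let $R$ be the set of non-descendants of $j$. It is closed under taking regulators and contains $F_j\setminus j$. The Jacobian of $u^{-1}$ is block triangular on the cube, so $Y_R$ is a function of $e_R$. Given $e_R$, the variable $Y_j$ therefore has density $\partial_ju_j$. By (A2), $c_j$ depends only on $y_R$ and $y_j$, and the displayed inequality proves the claim.

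By (A1) and the arithmetic–geometric mean inequality, $\sum_j|c_j|\ge p$, with equality only if every $|c_j|=1$. The expectation of this sum is at most $p$, and $Y$ has a positive density. By continuity, each $c_j$ is identically $1$ or identically $-1$. Along each $y_j$ line we thus have $v_j=\pm u_j+\text{constant}$. Since $u_j$ covers $(0,1)$ and $v_j$ stays inside it, $v_j$ equals $u_j$ or $1-u_j$. ∎

We state the next theorem for an abstract field, so that it applies to Taylor series.

**Theorem 2:** Let $K$ be a field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_p$. Let $u_j^a,v_j^a\in K$ for $a=0,1,2$, and write $u^x=(u_j^{x_j})_j$ and $v^x=(v_j^{x_j})_j$. Suppose that:

1. $\partial_iu_j^a=0$ for $i\notin F_j$;
2. the derivatives of the $u_j^a$ of orders $1,\dots,6p$ supported on $F_j$ are jointly algebraically independent over $\mathbb Q$;
3. Equation (3) holds for all $x\in\{0,1,2\}^p$.

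Then (A1)–(A3) hold at $x=0$.

**Proof:** Write $df=(\partial_1f,\dots,\partial_pf)$, and $dy_i$ for the standard basis vectors. The nonzero entries of $Du^0$ are algebraically independent and include the diagonal. So $Du^0$ is invertible, and hence so is $Dv^0$.

Let $Z_l=\sum_iZ_l^i\partial_i$ and $Z'_l$ be the combinations of the $\partial_i$ with $Z_lu_j^0=Z'_lv_j^0=\delta_{jl}$. Expanding $(Du^0)^{-1}$ as a sum over walks shows that $Z_l^i\ne0$ exactly when $i$ is a descendant of $l$. The $Z'_l$ commute, because their commutators annihilate every $v_j^0$. Put
$$M_{jl}^a=Z_lu_j^a,\qquad N_{jl}^a=Z'_lv_j^a .$$
For $a\ne0$, we have $M_{jl}^a\ne0$ exactly when $j$ is a descendant of $l$. If $I=\{j:x_j\ne0\}$, then

$$\frac{\det Du^x}{\det Du^0}=\det\big(M_{jl}^{x_j}\big)_{j,l\in I},\tag{4}$$

and likewise for $v$ and $N$. So for each $x\in\{1,2\}^p$, the matrices $(M_{jl}^{x_j})$ and $(N_{jl}^{x_j})$ have the same principal minors. Grouping the terms of a determinant by cycle decomposition, and inducting on $|I|$, gives

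$$\sum_\tau\prod_{j\in I}M_{j\tau(j)}^{x_j}=\sum_\tau\prod_{j\in I}N_{j\tau(j)}^{x_j}\tag{5}$$

for every nonempty $I$, where $\tau$ ranges over the permutations of $I$ with a single cycle. In particular, $M_{jj}^a=N_{jj}^a$.

*Step 1: There is no feedback between components.* Let $H$ be the graph with an edge $l\to j$, for $l\ne j$, whenever $N_{jl}^1$ or $N_{jl}^2$ is nonzero. By Equation (5) for pairs, $H$ is complete on each component of $G$.

Suppose some cycle of $H$ meets two components. Take a shortest one, $j_1\to\dots\to j_n\to j_1$, numbered so that $j_n$ and $j_1$ lie in different components. There is no edge $j_\alpha\to j_\beta$ with $\beta>\alpha+1$, since it would give a shorter such cycle. Hence the only path from $j_1$ to $j_n$ among these vertices is the given one, and the cycle is the only one through all of them.

Choose each $x_j$ so that the entry for the cycle's edge into $j$ is nonzero. The right side of Equation (5) then has exactly one nonzero term, while the left side is zero. This is a contradiction. We can therefore order the components as $C_1,C_2,\dots$ so that $N_{jl}^a=0$ whenever $l$ lies in a later component than $j$.

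*Step 2: This order is compatible with $G$.* Let $P_t=C_1\cup\dots\cup C_t$, and let $V_t$ be the span of the $dv_l^0$ with $l\in P_t$. We show by induction that $P_t$ is closed under taking regulators and that $V_t=K^{P_t}$.

For $j\in C_t$ and $l\notin P_t$,
$$Z'_lM_{jj}^a=Z'_lZ'_jv_j^a=Z'_jN_{jl}^a=0 .$$
Hence $dM_{jj}^a\in V_t$. By Equation (4), $M_{jj}^a$ is a ratio of determinants of the diagonal block $C_t$. So $dM_{jj}^a$ is supported on $C_t$ and its regulators.

The matrix $(\partial_iM_{jj}^1)_{j,i\in C_t}$ is nonsingular. If $i_0\notin C_t$ regulates $j_0\in C_t$, it remains nonsingular when bordered by the row $dM_{j_0j_0}^2$ and the column $i_0$. Indeed, both determinants are rational functions of independent derivatives. Both equal $1$ under the substitution $u_j^0=y_j$, $u_j^1=y_j^2/2$, $u_{j_0}^2=y_{i_0}y_{j_0}$.

Now $V_t/K^{P_{t-1}}$ has dimension $|C_t|$. The bordered matrix therefore forces every such $i_0$ to lie in $P_{t-1}$. The first matrix then gives $V_t=K^{P_t}$, completing the induction.

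This proves (A2), and shows that $Du^0$ and $Dv^0$ are block triangular in the same order.

*Step 3: Structure within a component.* Fix a component $C$ with at least two genes. From now on, all indices and gradients are restricted to $C$, and $F_j$ means $F_j\cap C$. Note that $|F_j|\ge2$.

Equation (5) for pairs reads $N_{jl}^aN_{lj}^b=M_{jl}^aM_{lj}^b\ne0$ for $a,b\in\{1,2\}$. Hence there are $\gamma_{jl}\in K$, independent of $a$, with
$$N_{jl}^a=\gamma_{jl}M_{jl}^a,\qquad\gamma_{jl}\gamma_{lj}=1,\qquad\gamma_{jj}=1 .$$

Let $K_0$ be the field generated by the entries of $Du^0$. We claim that every product $\sigma=\gamma_{hj}\gamma_{jl}\gamma_{lh}$ lies in $K_0$. If two indices coincide, then $\sigma=1$. Otherwise put
$$P_a=M_{hj}^aM_{jl}^aM_{lh}^a,\qquad Q_a=M_{hl}^aM_{lj}^aM_{jh}^a .$$
Equation (5) gives $\sigma P_a+\sigma^{-1}Q_a=P_a+Q_a$ for $a=1,2$. So either $\sigma=1$ or $\sigma=Q_1/P_1=Q_2/P_2$. These two ratios are rational functions over $K_0$ in disjoint sets of independent variables. If they are equal, they lie in $K_0$, as claimed.

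By Steps 1 and 2, $dv_j^a=\sum_{l\in C}N_{jl}^a\,dv_l^0$. Therefore, for $a=0,1,2$,

$$dv_j^a=\sum_{i\in F_j}\partial_iu_j^a\;\omega_{ji},\qquad\text{where}\quad\omega_{ji}=\sum_{l\in C}\gamma_{jl}Z_l^i\,dv_l^0 .\tag{6}$$

Let $J$ be the set of $j\in C$ for which there is a scalar $c$ with $\omega_{ji}=c\,dy_i$ for all $i\in F_j$. By Equation (6), that scalar is $c_j$. We will show that $J=C$.

Suppose instead that $I=C\setminus J$ has $n\ge1$ elements, and choose $h\in I$. Put
$$\lambda_j=\gamma_{jh},\qquad\sigma_{jl}=\gamma_{hj}\gamma_{jl}\gamma_{lh}\in K_0,\qquad\theta_l=dv_l^0/\lambda_l .$$
Then $\lambda_h=1$ and

$$\omega_{ji}=\lambda_j\sum_{l\in C}\sigma_{jl}Z_l^i\,\theta_l .\tag{7}$$

For $l\in J$ we have $\theta_l=\mu_l\,du_l^0$, with $\mu_l=c_l/\lambda_l$. Taking $i=j\in J$ in Equation (7) gives

$$\mu_j\,dy_j-\sum_{l\in J}\sigma_{jl}Z_l^j\,\mu_l\,du_l^0=\sum_{l\in I}\sigma_{jl}Z_l^j\,\theta_l .\tag{8}$$

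*Step 4: Counting derivatives along a plane.* For $\xi\in K^{F_j}$, write $\omega_j(\xi)=\sum_i\xi_i\omega_{ji}$. Choose $\eta,\zeta\in\mathbb Q^C$ such that:

* (i) pairing Equation (8) with $\eta$ gives a nonsingular linear system for $(\mu_j)_{j\in J}$;
* (ii) the restrictions of $\eta$ and $\zeta$ to each $F_j$ are linearly independent;
* (iii) for each $j\in I$, the following quadratic form on $K^{F_j}$ is nonzero:
$$q_j(\xi)=(\xi\cdot\eta)\,(\omega_j(\xi)\cdot\zeta)-(\xi\cdot\zeta)\,(\omega_j(\xi)\cdot\eta).$$

Each condition holds outside the zero set of a nonzero polynomial over $K$, so a common rational choice exists. For (i), substituting $\eta=(Z_h^i)_{i\in C}$ makes the system diagonal, with entries $Z_h^j\ne0$. For (iii), $\omega_j$ is not a scalar multiple of the inclusion, so some $\xi$ is linearly independent of $\omega_j(\xi)$.

Let $\partial_\eta$ and $\partial_\zeta$ be the directional derivations, and put $r=6p$. Let $K_1$ be generated by all derivatives of $u^0$ of orders $1,\dots,r$. Let $K_2$ be obtained from $K_1$ by adjoining
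$$\partial_\eta^\alpha\partial_\zeta^\beta v_l^0\quad(l\in I,\ 1\le\alpha+\beta\le r),\qquad\partial_\eta^\alpha\partial_\zeta^\beta\lambda_l\quad(l\in I\setminus h,\ \alpha+\beta\le r-1).$$
Counting generators gives

$$\operatorname{trdeg}(K_2/K_1)\le(2n-1)\binom r2+(3n-1)r .\tag{9}$$

By (i) and Equations (7) and (8), $K_2$ contains $\omega_{ji}\cdot\eta$ and $\omega_{ji}\cdot\zeta$ for $j\in I$, together with their derivatives along $\eta$ and $\zeta$ up to order $r-1$.

For $j\in I$ and $a\in\{1,2\}$, equality of the mixed derivatives of $v_j^a$ gives
$$\sum_{i\in F_j}\Big[\partial_\eta\big((\omega_{ji}\cdot\zeta)\,\partial_iu_j^a\big)-\partial_\zeta\big((\omega_{ji}\cdot\eta)\,\partial_iu_j^a\big)\Big]=0 .$$
Apply $\partial_\eta^\alpha\partial_\zeta^\beta$ for $\alpha+\beta\le r-2$. This yields $\binom r2$ linear relations over $K_2$ among the derivatives of $u_j^a$ of orders $1,\dots,r$. Their highest-order parts have symbols $(\xi\cdot\eta)^\alpha(\xi\cdot\zeta)^\beta q_j(\xi)$. By (ii) and (iii), the relations are linearly independent.

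Different pairs $(j,a)$ involve disjoint sets of derivatives, so there are $2n\binom r2$ independent relations in all. These derivatives are algebraically independent over $K_1$. Hence $\operatorname{trdeg}(K_2/K_1)\ge2n\binom r2$. With Equation (9), this gives $r\le6n-1$, which is false. So $J=C$.

We now have $dv_j^a=c_j\,du_j^a$ on $C$. Equality of mixed derivatives gives $dc_j\wedge du_j^a=0$. Since $du_j^0$ and $du_j^1$ are linearly independent, $dc_j=0$ on $C$, which proves (A3). Finally, block triangularity gives $\det Dv^0=c_1\cdots c_p\det Du^0$, which proves (A1). ∎

**Theorem 3:** Suppose each gene has a private locus with at least three genotypes. Other loci may be present, with any pleiotropy. If a smooth model is generic of order $6p$, then every equivalent smooth competitor is a cycle reversal of it.

**Proof:** Fix a solution and a genotype vector $x$. At one such private locus for each gene, label the genotype in $x$ by $0$ and two others by $1$ and $2$. Hold the remaining loci fixed.

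Take a point at which the derivatives of $u$ are algebraically independent. Apply Theorem 2 to the Taylor series at that point, in the fraction field of $\mathbb R[[y]]$. It shows that (A1)–(A3) hold there. Such points are dense, so the identities hold everywhere, and Theorem 1 applies. ∎

The conclusion also holds for a linear Gaussian model with one private locus of nonzero effect per gene, although that model is not generic. Use the linear forms in its equations as coordinates. The graph becomes empty, and $M_{jj}^1$ becomes a nonconstant exponential in the $j$th coordinate. This is all that Steps 1 and 2 need, and Steps 3 and 4 are vacuous. So the guarantee of Logsdon and Mezey (2010) for this architecture holds even against nonlinear, non-Gaussian competitors.

## 5 SUFFICIENT PLEIOTROPIC PERTURBATIONS

Call an architecture *non-nested* if $S_j\not\subseteq S_l$ whenever $j\ne l$. Theorem 4 shows that this property is necessary. The difficulty in the converse is that no change of genotype need alter just one mechanism. Lemma 1 shows that algebraic independence between the mechanisms at a genotype vector can substitute for private loci. Lemma 2 finds such independence at most genotype vectors, and Theorem 5 extends the conclusion to all of them.

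The first construction is a measure-preserving change of the errors, in the spirit of Hyvärinen and Pajunen (1999).

**Theorem 4:** Suppose $S_1\subseteq S_2$. Every model in which genes 1 and 2 have no regulators is equivalent to a model, with the same architecture and the same other mechanisms, in which these two genes regulate each other. If the first model is analytic, so is the second.

**Proof:** Let $q_b(y_2)=\partial_2u_2^b$, where $b$ ranges over the finitely many values of $x_{S_2}$. The function
$$\tau(t)=\int_{-\infty}^t\Big(\sum_b1/q_b\Big)^{-1}$$
is bounded and strictly increasing. Choose a nonzero polynomial $P$ such that $\chi=P(\tau)$ satisfies the finitely many linear conditions $\int\chi q_b=0$. Then $\chi$ is bounded and nonconstant, and $|\chi'|/q_b$ is bounded for each $b$. The functions $\Psi_b(t)=\int_{-\infty}^t\chi q_b$ are nonzero, bounded, and vanish at $\pm\infty$.

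For small $\varepsilon>0$, define $v_1^x\in(0,1)$ and then $v_2^x$ by
$$u_1^x=v_1^x+\varepsilon\,v_1^x(1-v_1^x)\,\chi(y_2),\qquad v_2^x=u_2^x+\varepsilon\,(1-2v_1^x)\,\Psi_b(y_2),$$
where $b=x_{S_2}$. The first depends on $x$ only through $x_{S_1}$. Because $S_1\subseteq S_2$, the second depends on $x$ only through $x_{S_2}$. Moreover,
$$dv_1^x\wedge dv_2^x=q_b\big[1+\varepsilon(1-2v_1^x)\chi\big]\,dv_1^x\wedge dy_2=du_1^x\wedge du_2^x .$$
So Equation (3) holds when the other mechanisms are kept.

Both maps in $(y_1,y_2)\mapsto(v_1^x,y_2)\mapsto(v_1^x,v_2^x)$ are diffeomorphisms, and the composite is onto $(0,1)^2$. This gives (M2). Also $\partial_1v_1^x>0$, and the bound on $\chi'$ gives $\partial_2v_2^x=q_b(1+O(\varepsilon))$ uniformly. The limits along coordinate lines are unchanged, so (M1) holds. Finally, $v_1^x$ depends on $y_2$ and $v_2^x$ depends on $y_1$. ∎

For the converse, let $u$ be an analytic model and $v$ an analytic solution. We work in the field of quotients of analytic functions on $\mathbb R^p$. For a given $r$, let $w_j^x$ be the tuple of derivatives of orders $1,\dots,r$ of $u_j^x$ (supported on $F_j$) and of $v_j^x$. We call the first of these two lists the $u$-part of $w_j^x$.

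Write $h(\,\cdot\mid B)$ for transcendence degree over the field generated by a set $B$. It obeys the chain rule and cannot increase as $B$ grows. We say that $x$ *splits* if there is a set $B$ such that:

* **(B1)** $h(w_1^x,\dots,w_p^x\mid B)=\sum_jh(w_j^x\mid B)$;
* **(B2)** the $u$-part of each $w_j^x$ is algebraically independent over $B$.

**Lemma 1:** There is an $r$, depending only on $p$, such that $v$ matches at every $x$ that splits.

**Proof:** We first express Theorem 2 as a finite identity. In its setting, take indeterminates for all Taylor coefficients of positive order of the $u_j^a$ (supported on $F_j$) and of the $v_j^a$. Let $\mathcal R$ be the polynomial ring in the $v$-coefficients over the field of rational functions in the $u$-coefficients. Let $\mathcal I$ be the ideal generated by the coefficients of $\det Dv^z-\det Du^z$, for $z\in\{0,1,2\}^p$.

Cleared of denominators, (A1)–(A3) are finitely many polynomial equations $g=0$ in the derivatives of $u^0$ and $v^0$. For any prime $\mathfrak p\supseteq\mathcal I$, apply Theorem 2 to power series over the fraction field of $\mathcal R/\mathfrak p$. Taking constant terms gives $g\in\mathfrak p$. Hence some power $g^\nu$ lies in $\mathcal I$.

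Clearing denominators again gives a polynomial identity over $\mathbb Q$,

$$\Delta\,g^\nu=\sum_{z,\ |\alpha|<r}P_{z,\alpha}\;\partial^\alpha\big(\det Dv^z-\det Du^z\big),\tag{10}$$

where $\Delta\ne0$ involves only derivatives of $u$. Choose $r$ to exceed every order that occurs, for every $g$ and every graph on $p$ genes.

Now suppose that $x$ splits. Let $W_j$ be the irreducible variety with generic point $w_j^x$ over the algebraic closure of $\mathbb Q(B)$. The product $W=\prod_jW_j$ is irreducible. By (B1), $(w_1^x,\dots,w_p^x)$ is a generic point of $W$. So the polynomial equations $\partial^\alpha(\det Dv-\det Du)=0$, for $|\alpha|<r$, hold on all of $W$.

A point of $W^3$ supplies three tuples for each gene. Every way of selecting one tuple per gene gives a point of $W$. The right side of Equation (10) therefore vanishes on the irreducible variety $W^3$.

By (B2), the projection of $W^3$ to the $u$-coordinates is dominant. So $\Delta$ does not vanish identically on $W^3$, and $g$ must. Since $g$ involves only the tuples labelled $0$, it vanishes on $W$. Thus (A1)–(A3) hold at $x$, and Theorem 1 applies. ∎

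Fix this $r$, and assume that $u$ is generic of order $r$. For an induction below, we allow some genes to be matched already. Call a set $U$ of genes *admissible* if:

* $v$ matches every mechanism of every gene outside $U$;
* $S_l\not\subseteq S_j$ whenever $j\in U$ and $l\ne j$.

**Lemma 2:** Suppose there is an admissible set, and each of the $m\ge1$ loci has $k$ genotypes. Then the fraction of genotype vectors that do not split is at most $\varepsilon(p,m,k)$, where $\varepsilon(p,m,k)\to0$ as $k\to\infty$.

**Proof:** Let $\ell$ bound the length of the tuples $w_j^x$, and fix $T$ with $2\le T<k$. Order the genotypes at each locus independently and uniformly at random. For $t\le T$, let $Q_t$ be the box formed by the first $t$ genotypes at every locus. Its corner $x^t$, formed by the $t$th genotypes, is uniformly distributed.

Consider the tuples of all mechanisms that occur in $Q_t$. Let $R_{j,t}$ be this collection without $w_j^{x^t}$. Let $B_t$ be the collection without any of the $p$ corner tuples.

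*Independence between genes.* For $j\in U$, put
$$g_j(t)=\mathbb E\,h(w_j^{x^t}\mid R_{j,t})\in[0,\ell].$$
For $t\ge2$, delete from $Q_t$ genotype number $t-1$ at the loci in $S_j$, and genotype number $t$ at the other loci. The resulting box and its corner are distributed as $(Q_{t-1},x^{t-1})$.

The corner tuple of gene $j$ in this smaller box is still $w_j^{x^t}$. No $w_l^{x^t}$ with $l\ne j$ occurs in it, because $S_l\not\subseteq S_j$. All its other tuples therefore belong to $B_t$, and
$$\mathbb E\,h(w_j^{x^t}\mid B_t)\le g_j(t-1).$$

Define the nonnegative integer
$$\kappa_t=\sum_{j\in U}\big[h(w_j^{x^t}\mid B_t)-h(w_j^{x^t}\mid R_{j,t})\big].$$
Then $\mathbb E\kappa_t\le\sum_{j\in U}[g_j(t-1)-g_j(t)]$. These bounds telescope, so we can fix $t\in\{2,\dots,T\}$ with $\Pr(\kappa_t>0)\le p\ell/(T-1)$.

*Preservation of genericity.* Fix any gene $j$, and put $d=|S_j|$. Condition on the first $t-1$ genotypes at every locus, and on the $t$th genotype at the loci outside $S_j$. Then $a=x^t_{S_j}$ is uniform on $(k-t+1)^d$ values. The union of the collections $R_{j,t}$ over these values contains three kinds of tuple.

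* Tuples of genes $l\notin U$ with $l\ne j$ consist, up to sign, of derivatives of $u_l$. Over these, the derivatives of all the $u_j^a$ remain jointly independent.
* Each gene $l\in U$ with $l\ne j$ contributes at most $T^mk^{d-1}$ tuples, because $S_j\not\subseteq S_l$.
* Gene $j$ contributes at most $mTk^{d-1}\le T^mk^{d-1}$ tuples, because each uses one of the first $t-1$ genotypes somewhere in $S_j$.

If $d=0$, the last two kinds are absent. In all cases, adjoining them lowers the joint transcendence degree of the derivatives of the $u_j^a$ by at most $p\ell T^mk^{d-1}$. Each $a$ whose derivatives become dependent accounts for a loss of at least one. So the $u$-part of $w_j^{x^t}$ is algebraically independent over $R_{j,t}$, except with probability at most
$$p\ell T^mk^{d-1}/(k-T)^d .$$

*Conclusion.* Suppose that $\kappa_t=0$ and that this independence holds for every gene. Then (B2) holds with $B=B_t$. Also
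$$h(w_j^{x^t}\mid B_t)=h(w_j^{x^t}\mid R_{j,t})\qquad\text{for every }j.$$
For $j\in U$, this follows from $\kappa_t=0$. For $j\notin U$, both sides equal the length of the $u$-part. Since $R_{j,t}$ consists of $B_t$ and the other corner tuples, the chain rule gives (B1). Taking $T$ large, and then $k$ large, makes the failure probability arbitrarily small. ∎

**Theorem 5:** An architecture is sufficient if and only if it is non-nested. The least number of loci in a sufficient architecture for $p$ genes is
$$\min\Big\{m:\binom m{\lfloor m/2\rfloor}\ge p\Big\}=\log_2p+\tfrac12\log_2\log_2p+O(1).$$

**Proof:** If the architecture is nested, apply Theorem 4 to a generic analytic model on the empty graph. Such a model exists for every $k$ and $r$. The resulting competitor has a feedback loop, so it is not a cycle reversal.

For the converse, we prove the following statement by induction on $m$.

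> There is a number $k_m$, depending only on $p$ and $m$, such that if all $m$ loci have at least $k_m$ genotypes and an admissible set $U$ exists, then $v$ matches at every genotype vector.

If $m=0$, an admissible set is empty because $p\ge2$. We take $k_0=1$.

For $m\ge1$, choose $k_m\ge k_{m-1}$ with $\varepsilon(p,m,k_m)<k_{m-1}^{-m}$. Inside a box of side $k_m$, choose a uniformly random sub-box of side $k_{m-1}$. By Lemma 2, its expected number of non-splitting vectors is less than one. By Lemma 1, there is therefore a box $Q$ of side $k_{m-1}$ on which $v$ matches.

We now enlarge $Q$. Take any locus $s$ and genotype $b\in A_s$. Fix $x_s=b$, and let the other loci range over the sides of $Q$. This is a generic model on $m-1$ loci, with architecture $(S_j\setminus s)_j$. We claim that
$$U'=\{j\in U:s\in S_j\}$$
is admissible for it.

A gene outside $U'$ either lies outside $U$, or uses only mechanisms that already occur in $Q$. In both cases it is matched. If $j\in U'$ and $l\ne j$, then $S_l\not\subseteq S_j$ and $s\in S_j$ imply $S_l\setminus s\not\subseteq S_j\setminus s$. This proves the claim.

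By induction, $v$ matches on this slice, so $b$ can be added to side $s$ of $Q$. Repeating the step exhausts all genotype vectors and proves the statement.

In a non-nested architecture, the set of all genes is admissible, so the architecture is sufficient. Finally, Sperner's theorem states that the largest non-nested family of subsets of an $m$-element set has $\binom m{\lfloor m/2\rfloor}$ members (Sperner, 1928). Stirling's formula gives the estimate. ∎

Among generic models, the architecture need not be known in advance.

**Lemma 3:** Suppose two equivalent models are generic of order $1$, and every locus has more than $p^2$ genotypes. If one architecture is non-nested, the other is a permutation of it.

**Proof:** Keep $k=p^2+1$ genotypes per locus. For a set $R$ of loci, consider the $k^{|R|}$ densities obtained by varying $x_R$ with the other loci fixed.

If $R\subseteq S_j$ for some $j$, these densities are algebraically independent. Indeed, by Equation (2), each contains a variable $\partial_ju_j^x$ that appears in no other, linearly and with a nonzero coefficient. If $R$ lies in no $S_j$, the densities are polynomials in at most $p^2k^{|R|-1}<k^{|R|}$ functions, so they are dependent.

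The densities therefore determine the maximal members of the architecture. A non-nested architecture has $p$ distinct maximal members, so these exhaust the other architecture as well. ∎

## 6 DISCUSSION

Theorem 5 locates the obstacle to network reconstruction. Pleiotropy itself is compatible with full resolution, even when every locus acts on about half of the genes. Nesting is not: by Theorem 4, it allows two unconnected genes to imitate a feedback loop exactly. Necessity is meant over all graphs, and a nested architecture may still determine particular networks.

The results recover the regulatory functions as well as the graph. Once the targets of the loci are known, the model's predictions for knockouts and other interventions are determined. Equation (4) also gives an observable signature of feedback. In a generic model with one private locus per gene, the likelihood ratio of a double perturbation is the product of the two single ratios exactly when the genes lie in different components.

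Several assumptions remain. All genes are measured, the steady state is unique, and each gene has one independent scalar error, so hidden confounding is excluded. Genericity allows each combination of genotypes in $S_j$ to have its own mechanism. Theorem 5 therefore makes no claim about special submodels, such as those with exactly additive locus effects. The theorems concern the distributions at all genotype vectors, and do not provide a sample size or an efficient algorithm.

The number of genotypes supplied by the proof of Theorem 5 is finite but very large, and we have no practical bound for it. We also do not know whether that theorem extends from analytic to smooth models. Theorem 3 has neither limitation. Whether two genotypes suffice there, as in a haploid cross, is left open. The count in Step 4 sets $2n$ equations against $2n-1$ unknown functions, and two genotypes would supply only $n$ equations.

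## 7 CONCLUSION

For generic analytic networks with independent errors, the perturbation architectures that can always give maximum resolution are exactly the non-nested ones. Logarithmically many multi-allelic loci are necessary and sufficient. With a private locus for each gene, the three genotypes of one SNP per gene determine every regulatory function of a generic smooth network. In both cases, the only remaining ambiguity is the cycle reversal already present in linear models.
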